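\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,enumerate}
\usepackage[round]{natbib}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}[condition]{Theorem}
\newtheorem{lemma}[condition]{Lemma}
\newtheorem{corollary}[condition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[condition]{Example}
\newtheorem{remark}[condition]{Remark}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\X}{{\bm X}}
\newcommand{\Y}{{\bm Y}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inv}{^\leftarrow}
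\newcommand{\1}{\mathds{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Minimax Rates for Hybrid Copula Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hybrid copula estimator inserts estimators of the margins, possibly based on additional information, into an estimator of the joint distribution function. With a suitable joint estimator, this construction is shown to be minimax optimal for the supremum distance, up to a factor free of the dimension and of the pattern of missing data. From $n$ observations in dimension $p$, the best rate is $p/\sqrt n$ for unknown or parametric margins and $\sqrt{p/n}$ for known ones. Complete observations are not needed. If each entry is seen independently with probability $q$, then the rate for known margins in high dimension is $\sqrt{p/n}$ for $q>1/2$, $\sqrt{(p/n)\log\log(n/p)}$ for $q=1/2$, and $(p/n)^{q/(2-2q)}/\sqrt{\log(n/p)}$ for $q<1/2$.
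\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a distribution function $H$ on $\reals^p$, $p\ge2$, whose margins $F_1,\ldots,F_p$ are continuous, so that $H=C(F_1,\ldots,F_p)$ for a unique copula $C$. \citet{segers} studied the \emph{hybrid copula estimator}
\begin{equation}
\label{eq:hybrid}
  \hat C(\bu)=\hat H\bigl(\hat F_1\inv(u_1),\ldots,\hat F_p\inv(u_p)\bigr),\qquad \bu\in[0,1]^p,
\end{equation}
where $G\inv(u)=\inf\{x:G(x)\ge u\}$. The estimators $\hat F_j$ may draw on information that $\hat H$ ignores: a parametric model, additional univariate samples, or the incomplete rows of a data matrix. He proved a functional central limit theorem for $\hat C$.

That theorem does not say whether \eqref{eq:hybrid} is a good way to use the information, nor what the information is worth. There are grounds for doubt. Inserting the true margins can increase the asymptotic variance \citep{gs}. Moreover, the joint estimator proposed for missing data rests on the complete rows, and for large $p$ there are typically none.

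These questions are answered here in terms of the worst-case error over all copulas, with constants that depend neither on the sample size nor on the dimension.
\begin{itemize}
\item The minimax risk for $C$ is of the order of the minimax risk for $H$ plus the \emph{sum} of the $p$ marginal errors. This holds for every pattern of data missing completely at random. Hence \eqref{eq:hybrid} is rate optimal as soon as $\hat H$ is (Theorem~\ref{thm:hybrid}).
\item Marginal information is worth a factor $p$ in sample size. Accuracy $\eps$ takes $p^2/\eps^2$ complete rows if the margins are unknown and $p/\eps^2$ if they are known. Parametric models for the margins yield none of this gain (Examples~\ref{ex:emp}--\ref{ex:par}).
\item If entries are observed independently with probability $q$, polynomially many rows suffice for every fixed $q>0$. For $q>1/2$, the rate is that of complete data. In high dimension the exact rate is found for every $q$, and it contains an iterated logarithm if and only if $q=1/2$ (Theorem~\ref{thm:missing}).
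\end{itemize}

In fixed dimension, linear functionals of $H$ are estimated efficiently by \citet{brw} for known margins and by \citet{berrett} for incomplete data, under regularity conditions and with complete rows available. \citet{kkp} combine joint and marginal samples under Wasserstein loss. \citet{bp} treat the empirical copula in growing dimension, but only its margins of a fixed order.

The closest work concerns \emph{lossy population recovery}, the estimation of the probability of a binary string from randomly erased copies \citep{drwy,ms}. Estimating $H(\x)$ at one point $\x$ is an instance of it. \citet{psw} found the rate $n^{-\min\{1/2,\,q/(2-2q)\}}$ up to logarithmic factors; see also \citet{dos}. The threshold $1/2$, this exponent and the complex-analytic approach are due to these authors. The additional difficulty here is that \eqref{eq:hybrid} needs all orthants at once. The natural estimators oscillate with the parity of a count, and parities are more complex than orthants. At $q=1/2$ this extra complexity cannot be avoided. For $q<1/2$ it can be, by letting the entries below a threshold predict how many entries lie above it.

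Section~\ref{sec:main} states the results, Section~\ref{sec:examples} applies them, and Section~\ref{sec:proofs} contains the proofs.

Distribution functions and their estimators are defined on $[-\infty,\infty]^p$, and $\norm{\cdot}_\infty$ is the supremum norm. The Hellinger distance is given by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $Pf=\int f\,dP$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending at most on the parameters $\kappa$ and $q$ below, and $a\asymp b$ if also $b\lesssim a$.

\section{Main results}
\label{sec:main}

Let $\X_1,\X_2,\ldots$ be a finite random sample from $H$. Let $\bm I_1,\bm I_2,\ldots$ be independent random vectors in $\{0,1\}^p$, independent of the sample, whose laws are known and may differ. We observe the rows $\Y_i$, where $Y_{ij}=X_{ij}$ if $I_{ij}=1$ and $Y_{ij}=-\infty$ otherwise. An additional univariate observation is a row with one visible entry.

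The copula is arbitrary, while $F_j$ belongs to a given nonempty class $\mathcal F_j$ of continuous distribution functions. The minimax risks over this model are
\[
  R_C=\inf_{\hat C}\sup_H\E\norm{\hat C-C}_\infty,\qquad R_H=\inf_{\hat H}\sup_H\E\norm{\hat H-H}_\infty,
\]
the infima being over all estimators. Put $n_j=\infty$ if $\mathcal F_j$ is a singleton and $n_j=\sum_i\Prob[I_{ij}=1]$ otherwise, and let
\[
  \Sigma=\sum_{j=1}^p(1+n_j)^{-1/2}.
\]

\begin{condition}
\label{cond:F}
There is $\kappa\in(0,1]$ with the following property. If $\mathcal F_j$ is not a singleton and $0<\delta\le\kappa^2/4$, then there are $F^0,F^1\in\mathcal F_j$ and $a\in\reals$ such that $F^0(a)\ge\kappa$, $F^1(a)\ge F^0(a)+\delta$ and $h(F^0,F^1)\le\delta/\kappa$.
\end{condition}

The property holds, for some $\kappa$, for any class containing a one-parameter family that is differentiable in quadratic mean at $F^0$ with a nonzero score $\dot\ell$: choose $a$ such that $\int_{-\infty}^a\dot\ell\,dF^0\ne0$. Unrestricted, regular parametric and known margins are thus covered.

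\begin{theorem}[Optimality of the hybrid construction]
\label{thm:hybrid}
Under Condition~\ref{cond:F}, with constants depending on $\kappa$ only,
\[
  R_C\asymp R_H+\min(1,\Sigma).
\]
Let $\hat F_j=F_j$ if that margin is known, and otherwise let $\hat F_j$ be the empirical distribution function of the visible entries in column $j$. Then, for every $\hat H$, the estimator \eqref{eq:hybrid} satisfies $\E\norm{\hat C-C}_\infty\le\E\norm{\hat H-H}_\infty+3\Sigma$.
\end{theorem}

For an empty column, any fixed distribution function will do. The next theorem evaluates $R_H$ when entries are lost independently.

\begin{condition}
\label{cond:I}
In the first $n\ge p$ rows, the $I_{ij}$ are independent Bernoulli variables with mean $q\in(0,1]$. Any further row has at most one visible entry.
\end{condition}

\begin{theorem}[Missing entries]
\label{thm:missing}
Assume Condition~\ref{cond:I} and put $L=2+\log(n/p)$. Whatever the classes $\mathcal F_j$, we have $R_H\asymp\rho$, with constants depending on $q$ only, where
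\begin{align*}
  \text{\rm(a)}\quad\rho&=\sqrt{p/n} &&\text{if }q>1/2,\\
  \text{\rm(b)}\quad\rho&=\sqrt{(p/n)\log\min(p,L)} &&\text{if }q=1/2,\\
  \text{\rm(c)}\quad\rho&=(p/n)^{q/(2-2q)}\,L^{-1/2} &&\text{if }q<1/2\text{ and }p\ge L^2,\\
  \text{\rm(d)}\quad\rho&=\{4q(1-q)\}^{-p/2}\sqrt{(p/n)\log p} &&\text{if }q<1/2\text{ and }nq^p\ge p.
\end{align*}
The upper bounds are attained from the first $n$ rows alone, without knowledge of the margins.
\end{theorem}

\begin{corollary}
\label{cor}
Under Conditions~\ref{cond:F} and~\ref{cond:I}, $R_C\asymp\rho+\min(1,\Sigma)$ in each of the cases \textup{(a)--(d)}. The rate is attained by a hybrid estimator truncated to $[0,1]$.
\end{corollary}

\begin{remark}[What remains open]
For $q<1/2$, cases (c) and (d) leave out dimensions between a multiple of $L$ and $L^2$. There the rate is not determined up to constants. The proofs do show that both upper bounds hold for all $p$, and that the lower bound in (c) holds for all $p$ after multiplication by $\exp(-cL^2/p)$. The exponent in (c) is therefore correct whenever $p/L\to\infty$. The estimators for (a), (b) and (d) are explicit averages. No claim is made about the computational cost of the one for (c).
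\end{remark}

\begin{remark}[The logarithm in (c)]
Let $\theta=q/(1-q)<1$. Inverting the bound (6) of \citet{psw} gives a pointwise lower bound of order $n^{-\theta/2}/\log n$, in agreement with Lemma~\ref{lem:weights} below. Its restatement in \citet[display (38)]{pw} has the logarithm to the power $\theta$. For $q<1/3$ that version is incompatible with Lemma~\ref{lem:weights}, and it appears to be a slip in the inversion.
\end{remark}

\section{Special cases and examples}
\label{sec:examples}

\begin{example}[Empirical copula]
\label{ex:emp}
For $n\ge p$ complete rows and unrestricted margins, $R_C\asymp\min(1,p/\sqrt n)$, and the empirical copula attains this rate. Uniformly consistent estimation of $C$ is thus possible if and only if $p^2/n\to0$, whereas $p/n\to0$ suffices for $H$.
\end{example}

\begin{example}[Additional samples and known margins]
\label{ex:known}
With $n'$ further observations on each margin,
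\[
  R_C\asymp\min\bigl\{1,\ \sqrt{p/n}+p/\sqrt{n+n'}\bigr\}.
\]
Known margins correspond to $n'=\infty$, and their rate is reached when $n'$ is of order $np$. The finding of \citet{gs} that ranks can beat the true margins concerns individual copulas. In the worst case, the true margins win by a factor of order $\sqrt p$ as soon as $n\ge p^2$.
\end{example}

\begin{example}[Parametric margins]
\label{ex:par}
Suppose that all margins belong to a given regular parametric family, such as the Gumbel family, each with its own unknown parameters. For $n$ complete rows, $R_C\asymp\min(1,p/\sqrt n)$ again. No estimator, hybrid or not, can use the model to improve on the maximal risk of the empirical copula by more than a constant factor.
\end{example}

\begin{example}[Missing data]
\label{ex:missing}
Under Condition~\ref{cond:I}, the probability that any complete row exists is at most $nq^p$. Nevertheless, for $q\ge1/2$, unrestricted margins and no further rows, $R_C\asymp\min(1,p/\sqrt n)$, as if nothing were missing. The rate is attained by \eqref{eq:hybrid} with
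\begin{equation}
\label{eq:simple}
  \hat H(\x)=\frac1n\sum_{i=1}^n\prod_{j=1}^p\bigl\{1-q^{-1}\1(Y_{ij}>x_j)\bigr\}.
\end{equation}
For each $\x$, this is the unbiased estimator of \citet{drwy}. Its variance is at most $1/n$, against approximately $q^{-p}H(\x)\{1-H(\x)\}/n$ for the complete-case estimator in large samples. For $p=50$ and $q=0.8$, the factor $q^{-p}$ is about $70\,000$.
\end{example}

\begin{example}[Dependent or informative missingness]
Suppose that, given $\X_i$ and $I_{i1},\ldots,I_{i,j-1}$, entry $(i,j)$ is observed with probability $\pi_{ij}\ge q$, a known function of $X_{ij}$ and $Y_{i1},\ldots,Y_{i,j-1}$. Retain each observed entry with probability $q/\pi_{ij}$. The retained entries satisfy Condition~\ref{cond:I}, so all upper bounds apply to them. A lower bound on the probability of seeing each entry can thus replace a lower bound on the probability of seeing a whole row.
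\end{example}

\section{Proofs}
\label{sec:proofs}

Assouad's lemma \citep[see][Chapter~2]{tsy} is used in the following weighted form. Suppose that laws $P_\tau$, $\tau\in\{0,1\}^d$, of the data have parameters at distance at least $\sum_jw_j\abs{\tau_j-\tau'_j}$, and that $h(P_\tau,P_{\tau'})\le1/2$ if $\tau$ and $\tau'$ differ in one place. Then the minimax risk is at least $\sum_jw_j/8$.

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
If $x=\hat F_j\inv(u)$, then $\hat F_j(x-)\le u\le\hat F_j(x)$, so that $\abs{F_j(x)-u}\le\norm{\hat F_j-F_j}_\infty$. As copulas are $1$-Lipschitz for the $\ell^1$ norm, \eqref{eq:hybrid} satisfies
\[
  \norm{\hat C-C}_\infty\le\norm{\hat H-H}_\infty+\textstyle\sum_j\norm{\hat F_j-F_j}_\infty .
\]
For an unknown margin, the number $\nu_j$ of visible entries is a sum of independent indicators. Hence $\E(1+\nu_j)^{-1}=\int_0^1\E s^{\nu_j}ds\le\int_0^1e^{-n_j(1-s)}ds\le2/(1+n_j)$. The inequality of \citet{massart} then gives $\E\norm{\hat F_j-F_j}_\infty\le\sqrt\pi\,\E(1+\nu_j)^{-1/2}\le3(1+n_j)^{-1/2}$, which proves the second claim.

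Conversely, any $\hat C$ yields the estimator $\hat C(\hat F_1,\ldots,\hat F_p)$ of $H$, at the same additional cost. So $\abs{R_C-R_H}\le3\min(1,\Sigma)$, and it remains to show that $R_C\gtrsim\min(1,\Sigma)$.

Label the columns so that $n_p$ is largest. For $j\in\mathcal J=\{j<p:n_j<\infty\}$, put
\[
  \delta_j=\frac{\kappa^2(1+n_j)^{-1/2}}{4\max(1,\Sigma)},\qquad\text{so that}\qquad
  \frac{\kappa^2}8\min(1,\Sigma)\le\sum_{j\in\mathcal J}\delta_j\le\frac{\kappa^2}4 .
\]
Take $F_j^0,F_j^1,a_j$ from Condition~\ref{cond:F} with $\delta=\delta_j$, and $b_j\le\infty$ with $F_j^0(b_j)=F_j^0(a_j)+\delta_j$. Let $G_j$ be the minimum of the measures $F_j^0$ and $F_j^1$. By the triangle inequality in $L^2$, $G_j(B)^{1/2}\ge F_j^0(B)^{1/2}-\delta_j/\kappa$ for every Borel set $B$. Hence $G_j(-\infty,a_j]\ge\kappa/4$ and $G_j(a_j,b_j]\ge\delta_j/4$. Let $G_j^-$ and $G_j^+$ be the normalized restrictions of $G_j$ to these two intervals. With $\alpha=\kappa/8$,
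\[
  M_j:=(\alpha-\delta_j/8)\,G_j^-+(\delta_j/8)\,G_j^+\le G_j/2 .
\]

For $\tau\in\{0,1\}^{\mathcal J}$, generate $\X$ as follows. The coordinates outside $\mathcal J$ are independent, with fixed admissible margins. Let $\Omega=\{F_p(X_p)\le\alpha\}$, and choose disjoint events $\Omega_j\subset\Omega$, determined by $X_p$, of probabilities $\delta_j/8$. Given the coordinates outside $\mathcal J$, draw the others independently: $X_j$ has law $G_j^+$ on $\Omega_j$, law $G_j^-$ on $\Omega\setminus\Omega_j$, and law $(F_j^{\tau_j}-M_j)/(1-\alpha)$ off $\Omega$. Then $X_j$ has margin $F_j^{\tau_j}$.

Let $C_\tau$ be the copula of $\X$. For $S\subset\mathcal J$, set $u_p=\alpha$, $u_j=F_j^1(a_j)$ for $j\in S$, and $u_j=1$ otherwise. On $\Omega$ and for $j\in S$, almost surely $F_j^{\tau_j}(X_j)>u_j$ if and only if $\Omega_j$ occurs and $\tau_j=1$. Thus $C_\tau(\bu)=\alpha-\sum_{j\in S}\tau_j\delta_j/8$. Taking for $S$ the set where $\tau_j>\tau_j'$ or the set where $\tau_j<\tau_j'$, we get
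\[
  \norm{C_\tau-C_{\tau'}}_\infty\ge\tfrac1{16}\textstyle\sum_j\delta_j\abs{\tau_j-\tau_j'} .
\]
Changing $\tau_j$ does not affect a row in which entry $j$ is missing. For any other row, the squared Hellinger distance is at most
\[
  \int\frac{(dF_j^0-dF_j^1)^2}{dF_j^0+dF_j^1-2\,dM_j}\le2\int\frac{(dF_j^0-dF_j^1)^2}{dF_j^0+dF_j^1}\le4h^2(F_j^0,F_j^1).
\]
For the whole data set it is thus at most $4n_j\delta_j^2/\kappa^2\le1/4$. Assouad's lemma completes the proof.
\end{proof}

From now on Condition~\ref{cond:I} is in force. The upper bounds rest on counting exceedances. For $\x,\bv\in[-\infty,\infty]^p$ and a row $\y$, let $S_\x(\y)=\{j:y_j>x_j\}$ and define the following functions of $\y$:
\[
  K_\x=\abs{S_\x},\quad A_{\x,\bv}=\abs{S_\x\setminus S_\bv},\quad B_{\x,\bv}=\abs{S_\bv\setminus S_\x},\quad D_{\x,\bv}=A_{\x,\bv}+B_{\x,\bv}.
\]
Note that $D_{\x,\bm\infty}=K_\x$. Writing $N=K_\x(\X)$, we have $H(\x)=\Prob[N=0]$, and $K_\x(\Y)$ is $\Bin(N,q)$ given $\X$. Call a family of functions $f_\x$, with $\x$ in any subset of $[-\infty,\infty]^p$, a \emph{threshold family} if $f_\x(\y)=\Gamma(\y,S_\x(\y))$ for a single measurable map $\Gamma$.

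\begin{lemma}
\label{lem:comb}
Fix $\bv$. There is an absolute constant $c$ with the following properties.
\begin{enumerate}[(i)]
\item A threshold family of indicators such that $f_\x=0$ on $\{D_{\x,\bv}>m\}$ has VC dimension at most $cp\log(m+2)$.
\item Let $m\ge2$ and let $Q$ be a probability measure. The set $[-\infty,\infty]^p$ can be divided into at most $\exp(cp\,m^{-0.2}\log m)$ cells such that, as $\x$ ranges over a cell, the functions $\min(A_{\x,\bv},2m)$ form a set of $L^2(Q)$-diameter at most $m^{0.6}$, and so do the functions $\min(B_{\x,\bv},2m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix rows $\y_1,\ldots,\y_d$. For each column $j$, list the rows with $y_{ij}\le v_j$ in decreasing order of $y_{ij}$, and those with $y_{ij}>v_j$ in increasing order. The rows in which column $j$ contributes to $A_{\x,\bv}$ form an initial segment of the first list. The same holds for $B_{\x,\bv}$ and the second list.

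Let $0<\eta\le2$ and let $\xi_1,\ldots,\xi_d$ be independent and uniform on $\{1,-1-\eta\}$. By Hoeffding's lemma, $\E e^{\eta\xi_i/4}\le1$. The maximal partial sum of the $\xi_i$ along a list therefore exceeds $z$ with probability at most $e^{-\eta z/4}$. Summing over the columns gives
\begin{equation}
\label{eq:walk}
  \E\sup_\x\sum_{i=1}^d\xi_iA_{\x,\bv}(\y_i)\le4p/\eta,\qquad\text{and likewise for }B.
\end{equation}

(i) Suppose the rows are shattered. Take $\eta=2$ and let $f_\x$ pick out $\{i:\xi_i=-3\}$. The total length of the $2p$ segments is $\sum_iD_{\x,\bv}(\y_i)\le4md+\sum_i\xi_iD_{\x,\bv}(\y_i)$. By \eqref{eq:walk} and Markov's inequality, it is at most $4md+8p$ with probability at least $1/2$. Since the $2p$ lengths determine the subset picked out,
\[
  2^{d-1}\le\binom{\lfloor4md\rfloor+10p}{2p}\le\{e(2md/p+5)\}^{2p}.
\]
This implies $d\le cp\log(m+2)$.

(ii) Suppose the functions $\min(A_{\x,\bv},2m)$ shatter the rows with margin $t$. That is, there are levels $\ell_i$ such that any choice between ``$\ge\ell_i+t$'' and ``$\le\ell_i$'', for $i=1,\ldots,d$, is realized by some $\x$. Then $t\le2m$ and $\ell_i<2m$, so the same inequalities hold for $A_{\x,\bv}$ itself. Take $\eta=t/(4m)$ and make the first choice exactly when $\xi_i=1$. The left side of \eqref{eq:walk} is at least $\sum_i(t-\eta\ell_i)/2\ge dt/4$, whence $d\le64pm/t^2$.

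By Theorem~1 of \citet{mv}, a class of functions bounded by $1$ can be covered by $(2/\delta)^{c_1d}$ balls of $L^2(Q)$-radius $\delta<1$, where $d$ is the largest number of points shattered with margin $c_2\delta$ and $c_1,c_2$ are absolute. Divide our functions by $2m$ and apply this with $\delta=m^{-0.4}/4$. Do the same for $B$, and intersect the two resulting partitions.
\end{proof}

Let $P$ be the law of one of the first $n$ rows and $P_n$ their empirical distribution.

\begin{lemma}
\label{lem:max}
Let $M\ge1$ and $V=p\log(2M)$. Let $\mathcal G$ be a union of at most $e^{cp}$ threshold families, $c$ being absolute, each of which satisfies $\abs{f_\x}\le\min\{1,(M/D_{\x,\bv})^{1/2}\}$ for its own point $\bv$. Then, for $W\in L^2(P)$,
\[
  \E\sup_{f\in\mathcal G}\abs{(P_n-P)(Wf)}\lesssim(PW^2)^{1/2}\sqrt{V/n}.
\]
If moreover $W=1$, $f_\x=0$ on $\{D_{\x,\bv}>M\}$, and $P(f\ne0)\le\delta$ for all $f\in\mathcal G$, then the bound may be multiplied by $(\delta+V/n)^{1/4}$.
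\end{lemma}

\begin{proof}
For a class of indicators of VC dimension at most $d$, the left side is $\lesssim(PW^2)^{1/2}\sqrt{d/n}$ \citep[Theorems~2.6.4 and~2.14.1]{vw96}. If $W=1$ and the sets have probability at most $\delta'\le1$, it is $\lesssim\sqrt{d\delta'\log(e/\delta')/n}+d\log(e/\delta')/n$ \citep[Theorem~2.1]{vw11}.

Write $f=\int_0^1\{\1(f>s)-\1(f<-s)\}\,ds$. By Lemma~\ref{lem:comb}(i), and Sauer's lemma for the union, the sets $\{\pm f>s\}$ have VC dimension $\lesssim p\log(2+M/s^2)$. Integration over $s$ gives the first claim. In the second situation the dimension is $\lesssim V$ for all $s$. We may assume that $\delta'=\delta+V/n\le1$, and the bound above is then $\lesssim(\delta')^{1/4}\sqrt{V/n}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:missing}(a), (b) and (d)]
Let $r=(1-q)/q$. The estimator \eqref{eq:simple} is $P_n(-r)^{K_\x}$. It is unbiased because $\E(-r)^{\Bin(N,q)}=\1(N=0)$. If $q>1/2$, then $r<1$ and $kr^{2k}\le1/(1-r)$. Lemma~\ref{lem:max} with $\bv=\bm\infty$ and $M=1/(1-r)$ gives (a).

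Let $q\le1/2$ and $W=\prod_j(2q)^{-I_j}(2-2q)^{I_j-1}$. Weighting by $W$ turns the indicators into fair coin tosses, so $P_n\{W(-1)^{K_\x}\}$ is unbiased. As $PW^2=\{4q(1-q)\}^{-p}$, Lemma~\ref{lem:max} with $M=p$ gives (d), and also (b) for $p\le L$.

For $q=1/2$ and $p>L$ we use the smoothing device of \citet{osw}. Let $\hat H(\x)=P_ng(K_\x)$ with $g(k)=(-1)^k\Prob[Z\ge k]$, where $Z$ is Poisson with mean $L$. Then $g(0)=1$ and $\abs{g(k)}\le\min(1,L/k)$. For $N\ge1$,
\[
  \E g\bigl(\Bin(N,\tfrac12)\bigr)=2^{-N}\E\Bigl[(-1)^Z\tbinom{N-1}Z\Bigr]=2^{-N}e^{-L}\mathcal L_{N-1}(L).
\]
Here $\mathcal L_k$ is the Laguerre polynomial, which satisfies the classical bound $\abs{\mathcal L_k(x)}\le e^{x/2}$ for $x\ge0$. The bias is thus at most $e^{-L/2}\le\sqrt{p/n}$. Now apply Lemma~\ref{lem:max} with $M=L$.
\end{proof}

Case (c) needs two more lemmas.

\begin{lemma}
\label{lem:osc}
Let $u\in C^1(\reals)$ satisfy $u(0)=0$ and $\abs{u(t)}+\abs{u'(t)}\le(1+\abs t)^{-4}$. For $\beta\ge1/2$ and $k\ge0$,
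\[
  \Bigl|\int e^{i(\beta t-2k\arctan t)}u(t)\,dt\Bigr|\lesssim(\beta+k)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\phi$ be the phase. Suppose that $\abs{\phi^{(j)}}\ge b$ on an interval, where $j=2$, or $j=1$ and $\phi'$ is monotone. By van der Corput's lemma \citep[Chapter~VIII, \S1.2]{stein}, the integral over that interval is $\lesssim b^{-1/j}(\sup\abs u+\int\abs{u'})$.

If $k\le\beta/4$, then $\phi'\ge\beta/2$, and we apply this on both half-lines. Otherwise consider $2^s\le\abs t\le2^{s+1}$ for $s\in\mathbb Z$, and put $a_s=\min(2^s,2^{-3s})$. On this set, $\abs{\phi''}=4k\abs t/(1+t^2)^2\gtrsim ka_s$ and $\sup\abs u+\int\abs{u'}\lesssim a_s$. The total is $\lesssim k^{-1/2}\sum_sa_s^{1/2}\lesssim k^{-1/2}$.
\end{proof}

The next lemma says that the weights of the estimator can be made smaller if a part $A^*$ of the count $N$ is known up to a constant factor. The price is a larger bias when that knowledge is wrong. This is where $q<1/2$ is essential.

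\begin{lemma}
\label{lem:weights}
Let $q<1/2$. There is $\gamma=\gamma(q)>0$ such that, for all $\lambda\ge1$ and $m\ge\Lambda\ge1$, there is a real function $g=g_{m,\Lambda}$ of two integers $0\le l\le k$ with the following properties. First,
\begin{equation}
\label{eq:size}
  \abs{g(k,l)}\lesssim\Lambda^{-\gamma}\,e^{\lambda\{1/(2q)-1\}}(\lambda+k)^{-1/2}.
\end{equation}
Second, if $A\sim\Bin(A^*,q)$ and $K-A\sim\Bin(N-A^*,q)$ are independent, then
\begin{equation}
\label{eq:bias}
  \abs{\E g(K,A)-\1(N=0)}\lesssim\frac{e^{-\lambda/2}}{\sqrt{\lambda+N}}\bigl\{1+\Lambda\,\1(A^*\notin[m,8m/q])\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
For $a\in\{1,q\}$, let $\zeta_a(w)=1-1/(aw)$, and let $\ell_a$ be the line $w=(1+it)/(2a)$, $t\in\reals$. On $\ell_a$ we have $\zeta_a=-e^{-2i\arctan t}$. The point $w=1$ lies strictly inside the strip between $\ell_1$ and $\ell_q$. On this strip $\abs{\zeta_1}\le1$ and $1-q+q\zeta_q=\zeta_1$, and $\zeta_1(1)=0$.

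\emph{A filter.} Let $\psi$ be a Schwartz function such that $\hat\psi(\beta)=\int e^{-i\beta\tau}\psi(\tau)\,d\tau$ equals $1$ for $\abs\beta\le1/2$ and $0$ for $\abs\beta\ge1$. Put $\mathcal Tf(w)=\int f(w+i\tau/(2m))\,\psi(\tau)\,d\tau$. On $\ell_a$ we have $\mathcal T\zeta_a^l=\zeta_a^l\,\mu_{l,m/a}(t)$, where
\[
  \mu_{l,m}(t)=\int e^{i\phi}\psi(\tau)\,d\tau,\qquad\phi=-2l\{\arctan(t+\tau/m)-\arctan t\}.
\]
One checks that $\partial_t\phi=-(1+t^2)^{-1}(2t\tau+\tau^2/m)\,\partial_\tau\phi$. Integration by parts gives
\[
  \mu_{l,m}'(t)=\frac1{1+t^2}\int e^{i\phi}\,\partial_\tau\{(2t\tau+\tau^2/m)\psi(\tau)\}\,d\tau .
\]
Hence $\mu_{l,m}$ and $\mu'_{l,m}$ are bounded uniformly in $l\ge0$ and $m\ge1$.

If $m\le l\le8m/q$, then $\phi=-\beta\tau+O(\tau^2/m)$ with $\beta=2l/\{m(1+t^2)\}$, so that
\[
  \mu_{l,m}(t)=\hat\psi(\beta)+O(1/m),\qquad\mu_{l,m}'(t)=-\frac{2t}{1+t^2}\,\beta\hat\psi'(\beta)+O(1/m).
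\]
We have $\beta\ge1$ on $J_1=[0,1]$ and $\beta\le1/2$ on $J_2=[\sqrt{32/q},\sqrt{32/q}+1]$. For such $l$, therefore, $\mu_{l,m}$ has $C^1$ norm $O(1/m)$ on $J_1$, and $1-\mu_{l,m}$ has $C^1$ norm $O(1/m)$ on $J_2$.

\emph{Two multipliers.} For $j=1,2$, take a smooth nonnegative bump supported on the part $t\in J_j$ of $\ell_1$. Solve the Dirichlet problem on the strip with boundary values $-1$ plus a multiple of this bump. Choose the multiple so that the bounded solution vanishes at $w=1$, and add $i$ times the conjugate function vanishing there. The result is an analytic function $\omega_j$, smooth up to the boundary and with bounded derivative. It satisfies $\omega_j(1)=0$, $\re\omega_j\le c_0$ for some $c_0=c_0(q)>0$, and $\re\omega_j=-1$ on the boundary outside that part of $\ell_1$. Let $E_j=e^{s\omega_j}$, where $e^{(c_0+1)s}=\Lambda$.

\emph{The weights.} Define
\begin{align*}
  \Psi_a(w;k,l)&=\zeta_a^{k-l}\bigl\{E_1\,\mathcal T\zeta_a^l+E_2\,(\zeta_a^l-\mathcal T\zeta_a^l)\bigr\},\\
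  \Phi(w)&=e^{\lambda(w-1)+(w-1)^2}\,\frac{(2w-1)(1-2qw)}{2\pi i\,(1-2q)(w-1)},
\end{align*}
and $g(k,l)=\re\int_{\ell_q}\Psi_q(w;k,l)\,\Phi(w)\,dw$. The binomial generating function gives $\E\Psi_q(w;K,A)=\Psi_1(w;N,A^*)$. The latter function is bounded and analytic on the strip. It equals $\1(N=0)$ at $w=1$, because $E_1(1)=E_2(1)=1$. By the residue theorem,
\[
  \E g(K,A)-\1(N=0)=\re\int_{\ell_1}\Psi_1(w;N,A^*)\,\Phi(w)\,dw .
\]
On $\ell_a$, the function $\Phi$ is $e^{\lambda\{1/(2a)-1\}}e^{i\lambda t/(2a)}$ times a fixed Schwartz function of $t$ vanishing at $0$. Also $\Psi_a=\zeta_a^k\,U$ there, with $U=E_1\mu+E_2(1-\mu)$ and $\mu=\mu_{l,m/a}$. By Lemma~\ref{lem:osc}, it remains to bound the $C^1$ norm of $U$.

On $\ell_q$ this norm is $\lesssim(1+s)e^{-s}\lesssim\Lambda^{-\gamma}$ with $\gamma=1/(2c_0+2)$. On $\ell_1$ it is always $\lesssim(1+s)e^{c_0s}\le\Lambda$. If $m\le A^*\le8m/q$, it is $\lesssim1+\Lambda/m\le2$, since $E_1$ can be large only on $J_1$ and $E_2$ only on $J_2$.
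\end{proof}

Using Lemma~\ref{lem:weights} with $\Lambda=1$ in Lemma~\ref{lem:max} would give (c) up to a power of $\log L$. To remove this factor, each $\x$ is compared with reference points taken from a set of only $e^{cp}$ possibilities. A row on which $\x$ and its reference nearly agree adds little complexity. On most other rows, $B_{\x,\bv}$ predicts $A_{\x,\bv}$, and smaller weights can be used.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:missing}(c)]
Put $\theta=q/(1-q)$ and
\[
  \lambda=2+\theta L,\qquad\eps=\lambda^{-1/2}e^{-\lambda/2},\qquad G=\lambda^{-1/2}e^{\lambda\{1/(2q)-1\}}.
\]
Then $\eps\asymp G\sqrt{p/n}\asymp(p/n)^{\theta/2}L^{-1/2}$. Define scales $m_1>\cdots>m_T=4^{10}$ by $m_{k+1}=m_k^{0.9}$, with $T\ge1$ minimal such that $m_1\ge\lambda^2$. Then $m_1\lesssim L^3$ and $T\lesssim L$, and $\sum_{l\le k}m_l^{-a}\lesssim m_k^{-a}$ for each fixed $a>0$. Split the $n$ rows into two halves. Let $Q$ be the empirical distribution of the first half, and let $P_n$ now denote that of the second.

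\emph{Step 1: reference points.} Attach to each $\x$ a chain $\bv_0,\ldots,\bv_T$, starting from $\bv_0=\bm\infty$. Given $\bv_{k-1}$, take the partition of Lemma~\ref{lem:comb}(ii) for $(\bv_{k-1},m_k,Q)$, fix one point in each cell, and let $\bv_k$ be the point in the cell of $\x$. The cells can be taken to be unions of the finitely many boxes on which the sets $S_\x(\Y_i)$ of the first half are constant, so all choices can be made measurably. The number of chains is at most $\prod_k\exp(cp\,m_k^{-0.2}\log m_k)\le e^{c'p}$.

Write $K=K_\x$, and write $A_k,B_k,D_k$ for the counts belonging to $(\x,\bv_k)$, so that $D_0=K$. Define the exceptional sets of rows
\[
  \mathcal E_k=\mathcal E_k(\x)=\{K\le m_1,\ D_{k-1}\le m_k,\ \abs{A_k-B_k}>2m_k^{0.7}\}.
\]
With $\bv=\bv_{k-1}$,
\[
  A_k-B_k=K_\x-K_{\bv_k}=(A_{\x,\bv}-A_{\bv_k,\bv})-(B_{\x,\bv}-B_{\bv_k,\bv}).
\]
On $\mathcal E_k$, one of the two differences exceeds $m_k^{0.7}$ in absolute value. It still does so after the counts are truncated at $2m_k$, because $D_{\x,\bv}\le m_k$. By Chebyshev's inequality, $Q(\mathcal E_k)\le2m_k^{-0.2}$.

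To pass from $Q$ to $P$, note that $\mathcal E_k$ is of the form $\mathcal U\setminus\mathcal V$, where
\[
  \mathcal U=\{K_\x\le m_1,\ D_{\x,\bv}\le m_k\},\qquad\mathcal V=\mathcal U\cap\{\abs{K_\x-K_{\bv'}}\le2m_k^{0.7}\}.
\]
Let $\x,\bv,\bv'$ range over all points. These sets form threshold families in dimension $3p$, with rows $(\y,\y,\y)$ and thresholds $(\x,\bv,\bm\infty)$ and $(\x,\bv,\bv')$ respectively. On each set the total number of exceedances is at most $5m_1$. By Lemma~\ref{lem:max}, there is thus a random variable $Z\ge0$, depending on the first half only, such that for all $\x$ and $k$,
\begin{equation}
\label{eq:exc}
  P(\mathcal E_k)\le2m_k^{-0.2}+Z,\qquad\E Z\lesssim T\sqrt{(p/n)\log m_1}\lesssim L^2e^{-L/2}.
\end{equation}
Finally, since $m_k^{0.1}\ge4$, a row outside $\mathcal E_k$ with $K\le m_1$ and $D_{k-1}\le m_k$ satisfies
\begin{equation}
\label{eq:alt}
  D_k\le m_k^{0.9}\ \text{ if }B_k\le m_k^{0.8},\qquad B_k/2\le A_k\le2B_k\ \text{ if }B_k>m_k^{0.8}.
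\end{equation}

\emph{Step 2: the estimator.} Given $\x$ and a row, let $k^*$ be the first $k\in\{1,\ldots,T\}$ with $B_k>m_k^{0.8}$, and put
\[
  f_\x=g_{m,\Lambda}(K,A_{k^*}),\qquad m=B_{k^*}/2,\quad\Lambda=m_{k^*}^{0.1}.
\]
If there is no such $k$, put $f_\x=g_{1,1}(K,0)$. The estimator is $\hat H(\x)=P_nf_\x$. In the next two steps we argue given the first half and then average over it.

\emph{Step 3: bias.} Condition on a full row $\X$ and on the indicators $I_j$ of those $j$ with $X_j\le x_j$. This fixes all $B_k$, and hence $k^*$, $m$ and $\Lambda$. The other indicators remain independent. So \eqref{eq:bias} applies with $N=K_\x(\X)$ and $A^*=A^*_{k^*}$, where $A_k^*=A_{\x,\bv_k}(\X)$. It gives
\[
  \abs{Pf_\x-H(\x)}\lesssim\eps+\eps\sum_{k=1}^Tm_k^{0.1}\,\E\Bigl[\sqrt{\tfrac\lambda{\lambda+N}}\ \1\bigl(k^*=k,\ A_k^*\notin[B_k/2,4B_k/q]\bigr)\Bigr].
\]
On the event in the $k$th term there are three possibilities.
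\begin{itemize}
\item $K>m_1$. Then $N>m_1$, and the square root is at most $m_1^{-1/4}$.
\item $\Y\in\mathcal E_l$ for some $l\le k$. By \eqref{eq:exc}, this has probability $\lesssim m_k^{-0.2}+TZ$.
\item Neither holds. Induction with \eqref{eq:alt} gives $B_k/2\le A_k\le2B_k$. As $A_k^*\ge A_k$, we must have $qA_k^*>4B_k$. Hence $qA_k^*>4m_k^{0.8}$ and $A_k<qA_k^*/2$. Given $\X$, the variable $A_k$ is $\Bin(A_k^*,q)$, so this has probability at most $m_k^{-0.8}$ by Chebyshev's inequality.
\end{itemize}
Therefore $\sup_\x\abs{Pf_\x-H(\x)}\lesssim\eps(1+T^2m_1^{0.1}Z)$, which has expectation $\lesssim\eps$.

\emph{Step 4: stochastic error.} Let the level of a row be the largest $l\in\{0,\ldots,T\}$ such that $D_{k-1}\le m_k$ for $1\le k\le l$. Split $f_\x$ according to the level and, for $0<l<T$, according to membership of $\mathcal E_l$. As $\x$ ranges over the points with a given chain, each piece is a threshold family. For $l\ge1$, it vanishes where $D_{l-1}>m_l$. Lemma~\ref{lem:max} thus applies to each piece, with $\bv=\bv_{l-1}$ and $M=m_l$ if $l\ge1$, and with $\bv=\bm\infty$ and $M=m_1$ if $l=0$. We bound the pieces by \eqref{eq:size} and list their contributions in units of $G\sqrt{p/n}$.
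\begin{itemize}
\item Level $0$. Here $K>m_1$ and $\abs{f_\x}\lesssim Gm_1^{-1/4}(m_1/K)^{1/2}$. The contribution is $\lesssim m_1^{-1/4}\sqrt{\log m_1}$.
\item Level $0<l<T$, outside $\mathcal E_l$. Since $D_l>m_l^{0.9}$, \eqref{eq:alt} forces $k^*\le l$, and so $\abs{f_\x}\lesssim Gm_l^{-\gamma/10}$. The contribution is $\lesssim m_l^{-\gamma/10}\sqrt{\log m_l}$.
\item Level $0<l<T$, inside $\mathcal E_l$. Here $\abs{f_\x}\lesssim G$. By \eqref{eq:exc} and the second part of Lemma~\ref{lem:max}, the contribution is $\lesssim\{m_l^{-0.2}+Z+(p/n)\log m_l\}^{1/4}\sqrt{\log m_l}$.
\item Level $T$. The contribution is $\lesssim\sqrt{\log m_T}$, a constant.
\end{itemize}
Both $\E Z$ and $p/n$ are exponentially small in $L$, while $T$ and $m_1$ are polynomially bounded in $L$. The sum of the contributions therefore has bounded expectation. Hence $\E\sup_\x\abs{(P_n-P)f_\x}\lesssim G\sqrt{p/n}\asymp\eps$, which together with Step~3 proves the claim.
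\end{proof}

For the lower bounds, it suffices to use laws that share some continuous margins $G_1,\ldots,G_p$. Indeed, for any $F_j\in\mathcal F_j$, the maps $F_j\inv\circ G_j$ turn these margins into $F_1,\ldots,F_p$. They preserve the copulas, hence the supremum distances, and they do not increase divergences. Rows with at most one visible entry then carry no information.

\begin{lemma}
\label{lem:tensor}
Let $p=m+d$ with $m,d\ge1$. Let $\pi$ be a law on $\reals^m$ with continuous margins, and let $\Delta$ be a signed measure of total mass zero with $\abs\Delta\le\pi$. Let $\pi^o$ and $\Delta^o$ be their images under independent deletion of coordinates with probability $1-q$. If $\chi^2:=\int(d\Delta^o/d\pi^o)^2d\pi^o\le d/(4n)$, then $R_H\ge\abs{\Delta(O)}/32$, where $O=(-\infty,0]^m$.
\end{lemma}

\begin{proof}
Let $\tau\in\{0,1\}^d$. Draw $J$ uniformly from $\{1,\ldots,d\}$ and, independently, a uniform sign $\sigma$. Given these, draw the first $m$ coordinates from $\pi+\tau_J\sigma\Delta$. Independently, let coordinate $m+J$ be uniform on $(0,1)$ if $\sigma=1$ and on $(1,2)$ if $\sigma=-1$, and let the remaining ones be uniform on $(-1,0)$. The margins of the resulting law $H_\tau$ do not depend on $\tau$.

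Take $x_{m+j}=1$ for $j\in S$ and all other coordinates of $\x$ equal to zero. Then $H_\tau(\x)=\sum_{j\in S}\{\pi(O)+\tau_j\Delta(O)\}/(2d)$. Hence $\norm{H_\tau-H_{\tau'}}_\infty\ge\abs{\Delta(O)}\sum_j\abs{\tau_j-\tau_j'}/(4d)$. Even if $(J,\sigma)$ is revealed, changing one $\tau_j$ moves the law of an observed row by at most $\chi^2/d$ in squared Hellinger distance. Apply Assouad's lemma.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:missing}]
(a) Take $m=1$, $\pi$ uniform on $(-1,1)$, and $d\Delta/d\pi=\frac12\sqrt{d/n}\operatorname{sign}(x)$ in Lemma~\ref{lem:tensor}. This gives $R_H\gtrsim\sqrt{p/n}$, for every $q$.

\smallskip
(c) Let $\theta=q/(1-q)$ and $\lambda=2+\theta L$. Following the method of \citet{psw}, we take the perturbation from the Taylor coefficients of
\[
  f(z)=\lambda^{-1/2}(1-z)^2\exp\Bigl(-\frac\lambda2\,\frac{1+z}{1-z}\Bigr).
\]
For $0<a\le1$, write $f_a(z)=f(1-a+az)=\sum_kc_a(k)z^k$. On the unit disc, the exponential factor of $f_a$ has modulus at most $e_a=e^{-\lambda(1/a-1)/2}$. So $\abs{f_a}\le4\lambda^{-1/2}e_a$ and $\abs{f_a'}\le3\lambda^{1/2}e_a$, and Parseval's identity yields
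\begin{equation}
\label{eq:parseval}
  \sum_k(1+k^2/\lambda^2)\,c_a(k)^2\le25\,e_a^2/\lambda .
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_k\abs{c_1(k)}\le8$. Further, $\sum_kc_1(k)=f(1-)=0$ and $c_1(0)=\lambda^{-1/2}e^{-\lambda/2}$. The sequence $c_a$ is the image of $c_1$ under the kernel $N\mapsto\Bin(N,a)$.

Let $\nu_a$ be the mixed Poisson law whose intensity has density $a\lambda/(a\lambda+s)^2$, $s>0$. It is the image of $\nu_1$ under the same kernel. By Jensen's inequality for the Gamma$(k+1)$ law,
\[
  \nu_a(k)\ge\frac{a\lambda}{(\lambda+k+1)^2}\ge\frac a{4\lambda(1+k^2/\lambda^2)}.
\]
With \eqref{eq:parseval}, we get $\sum_kc_a(k)^2/\nu_a(k)\le100\,e_a^2/a\le100\,e^{-(\lambda-1)(1/a-1)}$.

Let $m=\lfloor p/2\rfloor$. Turn a count $N$ into a vector in $\reals^m$ by throwing $N$ balls independently and uniformly into $m$ boxes. Coordinate $j$ is then drawn uniformly from $(0,1)$ if box $j$ is occupied and from $(-1,0)$ otherwise. For $0<t\le1$ and $z_0=1+\sum_k\abs{c_1(k)}$, let $\pi$ and $\Delta$ be the images of $(\nu_1+\abs{c_1})/z_0$ and $tc_1/z_0$. Then $\Delta(O)\ge t\lambda^{-1/2}e^{-\lambda/2}/9$.

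Condition on the set of visible coordinates, and let $am$ be its size. The observation is generated from the number of balls in visible boxes, which is $\Bin(N,a)$, by a kernel not depending on $N$. Moreover $am$ is $\Bin(m,q)$, the value $a=0$ contributes nothing, and $1/a\ge1/q-(a-q)/q^2$. By Hoeffding's lemma,
\[
  \chi^2\le100\,t^2\E e^{-(\lambda-1)(1/a-1)}\le100\,t^2\exp\Bigl(-\frac{\lambda-1}\theta+\frac{\lambda^2}{8mq^4}\Bigr).
\]
Since $e^{-(\lambda-1)/\theta}\le p/n$ and $m\ge p/3$, the choice $t=e^{-\lambda^2/(pq^4)}/30$ gives $\chi^2\le p/(8n)\le d/(4n)$. Lemma~\ref{lem:tensor} yields $R_H\gtrsim t\,(p/n)^{\theta/2}L^{-1/2}$, and $t\gtrsim1$ if $p\ge L^2$.

\smallskip
(b) and (d). Let $q\le1/2$, $r=(1-q)/q$ and $b=4q(1-q)$. Let $\ell$ be the largest integer with $\ell^2\le p$ and $e^{3\ell}\le n/(pr^p)$. In case (b), $n/(pr^p)=e^{L-2}$. In case (d), $n/(pr^p)\ge(1-q)^{-p}$. If $\ell<16$, then $\min(p,L)$, respectively $p$, is bounded, and the bound from (a) suffices. Otherwise $\log\ell\asymp\log\min(p,L)$, respectively $\log\ell\asymp\log p$. It is then enough to show $R_H\gtrsim\eps$, where $\eps^2=c\,b^{-p}(p/n)\log\ell$ for a small absolute constant $c\le1/16$.

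For $k_1,\ldots,k_{p-2}\in\{1,\ldots,\ell\}$ and $k_{p-1}=k_p=p$, define $\bu\in[1/2,1)^p$ by $1/u_j=2(1-q)+2qk_j/p$. Consider the function
\[
  \bv\mapsto1+\eps\prod_{j=1}^p\frac{\operatorname{sign}(u_j-v_j)}{u_j},\qquad\bv\in[0,1]^p.
\]
It is nonnegative, because $\eps^2\prod_ju_j^{-2}\le16\,\eps^2(2-2q)^{2p}e^{2\ell}\le16c\,e^{-\ell}\log\ell\le1$. The last two factors integrate to zero, so it is the density of a copula, namely
\[
  C_\bu(\bv)=\prod_jv_j+\eps\prod_j\bigl(1-\abs{v_j-u_j}/u_j\bigr).
\]
The $\chi^2$ divergence of an observed row under $C_\bu$ from an observed row under independence is
\[
  \eps^2\prod_j\frac{q+(1-q)(2u_j-1)^2}{u_j^2}=\eps^2\prod_j\bigl\{b+(2qk_j/p)^2\bigr\}\le4e\,\eps^2b^p.
\]
The Kullback--Leibler divergence for $n$ rows is thus at most $4ec\,p\log\ell$.

A greedy choice gives at least $(\sqrt\ell/2)^{p-2}\ge\ell^{(p-2)/4}$ vectors $(k_j)$ any two of which differ in at least $(p-2)/2\ge p/4$ places. In each such place, $\abs{u_j-u_j'}\ge q/(2p)$. The factors $1-\abs{u_j-u_j'}/u_j'$ lie in $[0,1]$, so $C_\bu(\bu)-C_{\bu'}(\bu)\ge\eps(1-e^{-q/8})$. For $c$ small enough, Fano's lemma \citep[Chapter~2]{tsy} gives $R_H\gtrsim\eps$.
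\end{proof}

Corollary~\ref{cor} follows by combining Theorems~\ref{thm:hybrid} and~\ref{thm:missing}.

\end{document}
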